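# A short proof that one inner iteration eventually suffices in the Lagrangian barrier algorithm at a non-degenerate solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conn, Gould and Toint proved that their Lagrangian barrier algorithm eventually needs at most one trust-region iteration per outer iteration. Their theorem assumes smooth data, convergence to a non-degenerate point, accurate and asymptotically positive definite Hessian models, and suitably matched tolerances. We give a short, self-contained proof, which includes the required facts about the outer iteration. The assumptions are the same, except that the restriction on the tolerances is relaxed.

**Keywords:** nonlinear programming, Lagrangian barrier function, trust region, error bound.

## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

with inequality constraints

$$c_i(x)\ge 0,\qquad i=1,\dots,m, \tag{1.2}$$

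and with $x$ confined to a non-empty, possibly unbounded, box

$$\mathcal B=\{x \mid l\le x\le u\}. \tag{1.3}$$

The following is assumed throughout.

**AS1.** The functions $f,c_1,\dots,c_m$ are of class $C^2$ on $\mathcal B$.

The Lagrangian barrier algorithm of Conn *et al.* (1997), a relative of the modified barrier method of Polyak (1992), approximately minimizes a sequence of shifted barrier functions over $\mathcal B$. In a report that we shall call CGT, Conn *et al.* (1992b, Theorem 4.3) show that one trust-region iteration eventually completes each minimization. They require the assumptions AS1–AS9 recalled below, together with

$$\beta_\omega<(1+\min(\xi,\varsigma))\,\alpha_\lambda\beta_\eta . \tag{1.4}$$

Here $\beta_\omega$ and $\beta_\eta$ govern the decrease of the algorithm's two tolerances, $\xi$ and $\varsigma$ measure the accuracy of the linear solves and of the Hessian approximations, and $\alpha_\lambda\in(0,1]$ determines the shifts. An analogue for equality constraints is in Conn *et al.* (1992a). The proof in CGT, the only one we know of, takes some eighty numbered formulae and relies on four theorems from the separate analysis of the outer iteration.

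We prove the theorem from first principles, with (1.4) replaced by the weaker condition

$$\beta_\omega<(1+\min(\xi,\varsigma))\,\beta_\eta . \tag{1.5}$$

Since the algorithm requires $\beta_\eta<\beta_\omega$ and $\xi<1$, condition (1.4) cannot hold when $\alpha_\lambda\le\frac12$. Condition (1.5) can be met for every $\alpha_\lambda\in(0,1]$.

Three observations shorten the argument.

1. The two tests in the outer iteration bound the residual of the Kuhn-Tucker equations, with complementarity written as $\lambda_ic_i(x)=0$. These equations have a non-singular Jacobian, so one estimate controls all variables and all multipliers. Superlinear convergence of the inactive multipliers is not needed.
2. Derivatives of the barrier function can be compared directly with those of the Lagrangian at the solution. This removes the comparisons between successive barrier functions and between successive starting points.
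3. The residual test for the Newton equations already forces sufficient model decrease. No Cauchy decrease estimate is needed, and a single Taylor remainder gives both acceptance of the step and termination.

The tools are not new. The progression from starting point to step, acceptance and termination is that of CGT. The bound on multiplier growth in Theorem 4.1 and the contradiction in Theorem 4.2 follow the strategy of Conn *et al.* (1997). Non-singularity of the Kuhn-Tucker Jacobian is classical (Fiacco and McCormick, 1968; see Hager and Gowda, 1999, for more general error bounds). Error bounds are used to control penalty parameters in augmented Lagrangian methods by Birgin *et al.* (2012) and Kanzow and Steck (2018). The last estimate in our proof is the usual one for inexact quasi-Newton steps (Dennis and Moré, 1974; Dembo *et al.*, 1982). No result from these works is assumed.

Sections 2 and 3 fix the notation and recall the algorithm. Section 4 contains the proof for non-negativity bounds, and section 5 extends it to any box.

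## 2 Notation

Until section 5, $\mathcal B=\{x\mid x_j\ge0 \text{ for } j\in\mathcal N_b\}$, where $\mathcal N_b\subseteq\{1,\dots,n\}$. Let $A(x)$ be the Jacobian of $c(x)$, and let $g_\ell$ and $H_\ell$ be the gradient and Hessian in $x$ of $\ell(x,\lambda)=f(x)-\lambda^Tc(x)$. For positive vectors $\lambda$ and $s$, the Lagrangian barrier function

$$\Psi(x,\lambda,s)=f(x)-\sum_{i=1}^m\lambda_is_i\log(c_i(x)+s_i) \tag{2.1}$$

is defined where $c(x)+s>0$. With

$$\bar\lambda_i(x,\lambda,s)=\frac{\lambda_is_i}{c_i(x)+s_i},\qquad M(x,\lambda,s)=\sum_{i=1}^m\frac{\lambda_is_i}{(c_i(x)+s_i)^2}\nabla c_i(x)\nabla c_i(x)^T, \tag{2.2}$$

its derivatives are

$$\nabla_x\Psi=g_\ell(x,\bar\lambda),\qquad \nabla_{xx}\Psi=H_\ell(x,\bar\lambda)+M. \tag{2.3}$$

Let $P[\cdot]$ be the Euclidean projection onto $\mathcal B$, and put $P(x,v)=x-P[x-v]$. Then

$$P(x,v)_j=\min(x_j,v_j)\ \text{ if } j\in\mathcal N_b,\qquad P(x,v)_j=v_j\ \text{ otherwise}. \tag{2.4}$$

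A *Kuhn-Tucker pair* is a zero of

$$\Phi(x,\lambda)=\Big(P(x,g_\ell(x,\lambda)),\ [\lambda_ic_i(x)]_{i=1}^m\Big) \tag{2.5}$$

with $x\in\mathcal B$, $c(x)\ge0$ and $\lambda\ge0$.

Given the limit $x^*$ of the iterates, we set

$$\mathcal D=\{j\in\mathcal N_b\mid x_j^*=0\},\qquad \mathcal A=\{i\mid c_i(x^*)\le0\}, \tag{2.6}$$

and write $\mathcal F$ and $\mathcal I$ for their respective complements. Subscripts such as $[\mathcal F]$ and $[\mathcal A,\mathcal F]$ select subvectors and submatrices.

The Euclidean norm is $\|\cdot\|$, while $\|\cdot\|_g$, $\|\cdot\|_c$ and $\|\cdot\|_t$ are arbitrary fixed norms. The symbols $O$ and $o$ refer to $k\to\infty$, where $k$ counts outer iterations. Their constants are independent of $k$ and absorb changes of norm.

## 3 Statement of the algorithm

As in the analysis of CGT, the final stopping tolerances are zero and the outer iteration generates an infinite sequence. We write its parameter recurrences in closed form, using two counters $q$ and $h$.

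**Algorithm 3.1 [Outer iteration]**

**Step 0.** Choose positive constants $\bar\mu,\omega_0,\eta_0,\alpha_\omega,\beta_\omega,\alpha_\eta,\beta_\eta$, $\alpha_\lambda\le1$, $\tau<1$ and $\gamma_2<1$ with

$$1-(1+\alpha_\lambda)^{-1}<\alpha_\eta<\min(1,\alpha_\omega),\qquad \beta_\eta<\min(1,\beta_\omega). \tag{3.1}$$

Choose $\lambda^{(0)}>0$ and set $k=q=h=0$.

**Step 1.** Set

$$\begin{aligned}\mu^{(k)}&=\min(\tau^q\bar\mu,\gamma_2), & s_i^{(k)}&=\mu^{(k)}(\lambda_i^{(k)})^{\alpha_\lambda},\\ \omega^{(k)}&=\omega_0(\mu^{(k)})^{\alpha_\omega+h\beta_\omega}, & \eta^{(k)}&=\eta_0(\mu^{(k)})^{\alpha_\eta+h\beta_\eta}.\end{aligned} \tag{3.2}$$

Find $x^{(k)}\in\mathcal B$ with

$$c(x^{(k)})+s^{(k)}>0,\qquad \|P(x^{(k)},\nabla_x\Psi^{(k)})\|_g\le\omega^{(k)}, \tag{3.3}$$

where $\nabla_x\Psi^{(k)}=\nabla_x\Psi(x^{(k)},\lambda^{(k)},s^{(k)})$. Put $\bar\lambda^{(k)}=\bar\lambda(x^{(k)},\lambda^{(k)},s^{(k)})$.

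**Step 2.** Go to Step 3 if

$$\Big\|\big[c_i(x^{(k)})\bar\lambda_i^{(k)}/(\lambda_i^{(k)})^{\alpha_\lambda}\big]_{i=1}^m\Big\|_c\le\eta^{(k)}, \tag{3.4}$$

and to Step 4 if not.

**Step 3.** Set $\lambda^{(k+1)}=\bar\lambda^{(k)}$, increment $h$ and $k$, and return to Step 1.

**Step 4.** Set $\lambda^{(k+1)}=\lambda^{(k)}$ and $h=0$, increment $q$ and $k$, and return to Step 1.

Either $q$ or $h$ tends to infinity, so (3.1) and (3.2) give

$$\eta^{(k)}\to0,\qquad \omega^{(k)}=O(\eta^{(k)}). \tag{3.5}$$

Also, the definition of $\bar\lambda$ rearranges to

$$c_i(x)\bar\lambda_i=s_i(\lambda_i-\bar\lambda_i). \tag{3.6}$$

The test (3.4) therefore says exactly that $\sigma^{(k)}\le\eta^{(k)}$, where

$$\sigma^{(k)}=\mu^{(k)}\|\lambda^{(k)}-\bar\lambda^{(k)}\|_c. \tag{3.7}$$

Step 1 is carried out by applying the following method to $\psi=\Psi(\cdot,\lambda^{(k)},s^{(k)})$.

**Algorithm 3.2 [Inner iteration]**

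**Step 0.** A constant $\rho_0\in(0,1)$ is given. Start with a point $y=x^{(k,0)}$, a radius $\Delta=\Delta^{(k,0)}$ and a symmetric matrix $B=B^{(k,0)}$.

**Step 1.** Put $v=\nabla\psi(y)$. If $\|P(y,v)\|_g\le\omega^{(k)}$, return $x^{(k)}=y$.

**Step 2.** Compute a step $p$ by Algorithm 3.3, using the model

$$Q(p)=v^Tp+\tfrac12p^THp,\qquad H=B+M(y,\lambda^{(k)},s^{(k)}). \tag{3.8}$$

**Step 3.** Replace $y$ by $y+p$ if $\psi(y+p)$ is defined and $\rho=(\psi(y+p)-\psi(y))/Q(p)>\rho_0$. Update $\Delta$ and $B$, and go to Step 1.

An *inner iteration* is one execution of Steps 2 and 3. The rules for updating $\Delta$ and $B$ do not matter here, because only the first step, $p^{(k,0)}$, will be examined.

The starting values depend on constants $\theta,\zeta\in(0,1)$ and $\kappa>0$. Let

$$\hat x_j^{(k-1)}=\begin{cases}0&\text{if } j\in\mathcal N_b\text{ and } x_j^{(k-1)}\le\theta(\nabla_x\Psi^{(k-1)})_j,\\ x_j^{(k-1)}&\text{otherwise.}\end{cases} \tag{3.9}$$

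Then $x^{(k,0)}=\hat x^{(k-1)}$ if $c(\hat x^{(k-1)})+s^{(k)}>0$, and $x^{(k,0)}=x^{(k-1)}$ otherwise. (At $k=0$, or after Step 4 of Algorithm 3.1, another point in the domain of $\psi$ may have to be supplied. Its choice is immaterial.) The radius satisfies

$$\Delta^{(k,0)}\ge\kappa\|P(x^{(k,0)},\nabla\psi(x^{(k,0)}))\|_g^\zeta. \tag{3.10}$$

**Algorithm 3.3 [Step computation]**

**Step 0.** Constants $\nu,\xi\in(0,1)$, $\beta_2\ge1$ and $\beta_3\in(0,1]$ are given.

**Step 1.** Compute a generalized Cauchy step $p^C$. Set $p=p^C$, and let $\mathcal J$ index the variables that are off their bounds at $y+p^C$.

**Step 2.** If $\|p\|_t=\beta_2\Delta$, stop. Otherwise change $p_{[\mathcal J]}$ so that $y+p\in\mathcal B$, $\|p\|_t\le\beta_2\Delta$ and

$$Q(p)\le\beta_3Q(p^C). \tag{3.11}$$

The new $p$ must either *meet a boundary*, meaning that $\|p\|_t=\beta_2\Delta$ or that a variable in $\mathcal J$ reaches its bound, or else satisfy

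$$\|(Hp+v)_{[\mathcal J]}\|_g\le\min\big(\nu,\|P(y,v)\|_g^\xi\big)\,\|P(y,v)\|_g. \tag{3.12}$$

**Step 3.** If no boundary was met, stop. Otherwise either stop, or delete the blocked variables from $\mathcal J$ and repeat Step 2.

CGT allow several definitions of the Cauchy step. We use only what they have in common:

$$p^C=P[y-tv]-y\ \text{ for some } t>0,\qquad Q(p^C)\le0. \tag{3.13}$$

## 4 Convergence analysis

The assumptions keep their numbers from CGT, but each is introduced where it is first needed.

**AS6.** The sequence $\{x^{(k)}\}$ converges to a point $x^*$.

**AS2.** The matrix $A(x^*)_{[\mathcal A,\mathcal F]}$ has full row rank.

CGT express AS6 as the existence of a single limit point, and work with iterates in a bounded set.

**Theorem 4.1** *Under AS1, AS2 and AS6, the sequence $\{\lambda^{(k)}\}$ is bounded and $\bar\lambda^{(k)}\to\lambda^*$, where $(x^*,\lambda^*)$ is a Kuhn-Tucker pair. Moreover,*

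$$\Phi(x^{(k)},\bar\lambda^{(k)})=O(\eta^{(k)}+\sigma^{(k)}). \tag{4.1}$$

**Proof.** Suppose first that Step 4 of Algorithm 3.1 occurs finitely often. Then eventually $\mu^{(k)}$ is constant and $\|\lambda^{(k+1)}-\lambda^{(k)}\|_c\le\eta^{(k)}/\mu^{(k)}$, a bound that decreases geometrically. Hence $\lambda^{(k)}$ and $\bar\lambda^{(k)}=\lambda^{(k+1)}$ have a common limit $\lambda^*$.

Suppose instead that Step 4 occurs infinitely often, so that $\mu^{(k)}\to0$. While $q$, and hence $\mu$, stays fixed, the multipliers move by at most $\eta_0\mu^{\alpha_\eta-1}/(1-\gamma_2^{\beta_\eta})$ in total, by (3.2) and (3.7). As $\alpha_\eta<1$, these bounds eventually grow geometrically with $q$, and summing them gives $\lambda^{(k)}=O((\mu^{(k)})^{\alpha_\eta-1})$. Thus, by (3.1),

$$\lambda_i^{(k)}s_i^{(k)}=O\big((\mu^{(k)})^{1-(1-\alpha_\eta)(1+\alpha_\lambda)}\big)\to0,$$

and (2.2) shows that $\bar\lambda^{(k)}_{[\mathcal I]}\to0$. Also $g_\ell(x^{(k)},\bar\lambda^{(k)})_{[\mathcal F]}\to0$, by (2.4) and (3.3). Hence

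$$A(x^{(k)})_{[\mathcal A,\mathcal F]}^T\bar\lambda^{(k)}_{[\mathcal A]}\to\nabla f(x^*)_{[\mathcal F]},$$

and AS2 implies that $\bar\lambda^{(k)}$ again has a limit $\lambda^*$.

In both cases $\{\lambda^{(k)}\}$ is bounded, since each term is $\lambda^{(0)}$ or an earlier $\bar\lambda^{(j)}$, and $\sigma^{(k)}\to0$ by (3.7). Now (3.3), (3.5) and (3.6) give (4.1), so $\Phi(x^*,\lambda^*)=0$. Clearly $x^*\in\mathcal B$ and $\lambda^*\ge0$. If $\lambda_i^*>0$, then $c_i(x^*)=0$. If $\lambda_i^*=0$, then $s_i^{(k)}\to0$ in both cases, and (3.3) gives $c_i(x^*)\ge0$. ∎

Write $g^*=g_\ell(x^*,\lambda^*)$, $H_\ell^*=H_\ell(x^*,\lambda^*)$ and $A^*=A(x^*)$. The next assumptions concern smoothness and non-degeneracy.

**AS3.** The Hessians of $f$ and the $c_i$ are locally Lipschitz on an open set containing $\mathcal B$.

**AS4.** The following matrix is non-singular:

$$\begin{pmatrix}(H^*_\ell)_{[\mathcal F,\mathcal F]}&(A^*_{[\mathcal A,\mathcal F]})^T\\ A^*_{[\mathcal A,\mathcal F]}&0\end{pmatrix}. \tag{4.2}$$

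**AS5.** $\lambda_i^*>0$ for all $i\in\mathcal A$.

**AS7.** $g_j^*\ne0$ for all $j\in\mathcal D$.

In CGT, AS4 concerns a family of matrices, which reduces to (4.2) under AS5 and AS7.

The Kuhn-Tucker conditions and AS7 give $g^*_{[\mathcal F]}=0$ and $g^*_{[\mathcal D]}>0$. Thus every $(x,v)$ close to $(x^*,g^*)$ satisfies

$$|x_j|<\theta v_j\quad(j\in\mathcal D),\qquad |v_j|<x_j\quad(j\in\mathcal F\cap\mathcal N_b), \tag{4.3}$$

and consequently

$$P(x,v)_{[\mathcal F]}=v_{[\mathcal F]},\qquad P(x,v)_{[\mathcal D]}=(x-x^*)_{[\mathcal D]}. \tag{4.4}$$

**Theorem 4.2** *Under AS1–AS7, Algorithm 3.1 executes Step 3 for all large $k$, so that $\mu^{(k)}$ is eventually a constant $\mu_{\min}\in(0,1)$. Moreover,*

$$e^{(k)}\stackrel{\rm def}{=}\|x^{(k)}-x^*\|+\|\bar\lambda^{(k)}-\lambda^*\|=O(\eta^{(k)}). \tag{4.5}$$

**Proof.** By (4.4), $\Phi$ is differentiable at $(x^*,\lambda^*)$. A null vector $(d,w)$ of its Jacobian satisfies

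$$(H_\ell^*d-A^{*T}w)_{[\mathcal F]}=0,\qquad d_{[\mathcal D]}=0,\qquad \lambda_i^*(A^*d)_i+c_i(x^*)w_i=0\quad(1\le i\le m).$$

The last equations give $w_{[\mathcal I]}=0$ and, by AS5, $(A^*d)_{[\mathcal A]}=0$. Then (4.2) annihilates $(d_{[\mathcal F]},-w_{[\mathcal A]})$, so $(d,w)=0$. The Jacobian is therefore non-singular, and a first-order expansion of $\Phi$ turns (4.1) into

$$e^{(k)}=O(\eta^{(k)}+\sigma^{(k)}). \tag{4.6}$$

Suppose that Step 4 occurs infinitely often, so that $\mu=\mu^{(k)}\to0$. If iteration $k-1$ ended in Step 4, then $\eta^{(k)}=\eta_0\mu^{\alpha_\eta}$, while $\sigma^{(k)}=O(\mu)$ because the multipliers are bounded. Hence $\sigma^{(k)}/\eta^{(k)}=O(\mu^{1-\alpha_\eta})$.

If it ended in Step 3, then $\lambda^{(k)}=\bar\lambda^{(k-1)}$, $\sigma^{(k-1)}\le\eta^{(k-1)}$ and $\eta^{(k)}=\mu^{\beta_\eta}\eta^{(k-1)}$. By (3.7) and (4.6),

$$\sigma^{(k)}=O\big(\mu(e^{(k-1)}+e^{(k)})\big)=O(\mu\eta^{(k-1)})+O(\mu\sigma^{(k)}).$$

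Absorbing the last term on the left gives $\sigma^{(k)}/\eta^{(k)}=O(\mu^{1-\beta_\eta})$.

Thus $\sigma^{(k)}/\eta^{(k)}\to0$, and Step 4 eventually stops occurring, a contradiction. So $\sigma^{(k)}\le\eta^{(k)}$ for all large $k$, and (4.6) gives (4.5). ∎

The last two assumptions concern the Hessian approximations.

**AS8.** There are constants $\upsilon,\varsigma>0$ such that, for all large $k$, the first step satisfies

$$\big\|(B^{(k,0)}-H_\ell^*)_{[\mathcal F,\mathcal F]}\,p^{(k,0)}_{[\mathcal F]}\big\|_g\le\upsilon\big\|p^{(k,0)}_{[\mathcal F]}\big\|_g^{1+\varsigma}.$$

**AS9.** The matrices $B^{(k,0)}$ converge to $B^*$, and $(B^*+M^*)_{[\mathcal F,\mathcal F]}$ is positive definite, where

$$M^*=\frac1{\mu_{\min}}\sum_{i\in\mathcal A}(\lambda_i^*)^{1-\alpha_\lambda}\nabla c_i(x^*)\nabla c_i(x^*)^T.$$

CGT give AS9 both as an inertia condition and in this form (their (4.12)), which is the one their proof uses. We come to the main result.

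**Theorem 4.3** *Let AS1–AS9 and (1.5) hold. Then, for all large $k$, Algorithm 3.2 with steps from Algorithm 3.3 returns a point $x^{(k)}$ satisfying (3.3) after at most one inner iteration, and $x^{(k+1,0)}=x^{(k)}$. In particular, these conclusions hold under AS1–AS9 and (1.4).*

**Proof.** Let $k$ be large, and drop the superscript from $\lambda^{(k)}$, $s^{(k)}$, $\eta^{(k)}$ and $\omega^{(k)}$. The symbols $y$, $v$, $B$, $H$ and $\Delta$ denote the initial values in Algorithm 3.2. By Theorem 4.2, $\lambda=\bar\lambda^{(k-1)}$ and $\eta^{(k-1)}$ is a constant multiple of $\eta$. Hence

$$x^{(k-1)}=x^*+O(\eta),\qquad \lambda=\lambda^*+O(\eta).$$

**(i) The starting point.** By AS5, each $c_i(x^*)+s_i$ has a positive limit. There is therefore a fixed ball $U$ about $x^*$ on which the functions $c_i(\cdot)+s_i$ are bounded below by a positive constant. We take $U$ small enough for the Lipschitz bounds of AS3 to apply. Then $M(\cdot,\lambda,s)$ is Lipschitz on $U$, uniformly in $k$.

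Since $(x^{(k-1)},\nabla_x\Psi^{(k-1)})\to(x^*,g^*)$, (4.3) shows that (3.9) resets exactly the variables in $\mathcal D$. The resulting point lies in $U$, so it is chosen as $y$. Thus

$$y_{[\mathcal D]}=x^*_{[\mathcal D]},\qquad y_{[\mathcal F]}=x^{(k-1)}_{[\mathcal F]},\qquad y=x^*+O(\eta). \tag{4.7}$$

Because $\lambda_i^*c_i(x^*)=0$, we have, uniformly for $z\in U$,

$$\bar\lambda_i(z,\lambda,s)=\lambda_i-\frac{\lambda_ic_i(z)}{c_i(z)+s_i}=\lambda_i^*+O(\eta+\|z-x^*\|).$$

Substituting this in (2.3), and using $M(y,\lambda,s)=H-B$, we obtain

$$\begin{aligned}\nabla\psi(z)&=g^*+O(\eta+\|z-x^*\|),\\ \nabla^2\psi(z)-H&=H_\ell^*-B+O(\eta+\|z-x^*\|).\end{aligned} \tag{4.8}$$

In particular $v=g^*+O(\eta)$, and (4.4) gives

$$\delta\stackrel{\rm def}{=}\|P(y,v)\|=\|v_{[\mathcal F]}\|=O(\eta).$$

If $y$ passes the test in Step 1 of Algorithm 3.2, then $x^{(k)}=y$ and no step is needed. In (ii) and (iii) we suppose that it does not, so that $\delta>0$.

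**(ii) The step.** We have $H\to B^*+M^*$. By AS9, the eigenvalues of $H_{[\mathcal F,\mathcal F]}$ are at least some constant $\pi>0$. Any $p$ with $p_{[\mathcal D]}=0$ and $Q(p)\le0$ then satisfies $\frac12\pi\|p\|^2\le\delta\|p\|$, so

$$\|p\|\le2\delta/\pi=O(\eta). \tag{4.9}$$

For such a step, the segment from $y$ to $y+p$ lies in $U$ and keeps the variables in $\mathcal F$ off their bounds. Moreover, $\|p\|_t/\Delta=O(\delta^{1-\zeta})\to0$ by (3.10).

These conclusions apply to $p^C$, by (3.13), because the variables in $\mathcal D$ are on their bounds and $v_{[\mathcal D]}>0$. Hence $\mathcal J=\mathcal F$ in Algorithm 3.3. By (3.11), they then also apply to the step $p$ produced by the first pass through Step 2. This step meets no boundary, so it is the final one and satisfies (3.12):

$$r\stackrel{\rm def}{=}(Hp+v)_{[\mathcal F]}=O(\delta^{1+\xi}). \tag{4.10}$$

(An admissible step exists: take the minimizer of $Q$ subject to $p_{[\mathcal D]}=0$.) From $\delta\le\|r\|+\|H\|\,\|p\|$ we get $\delta=O(\|p\|)$. Thus $p\ne0$ and $r=o(\|p\|)$, and so

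$$-Q(p)=\tfrac12p^THp-r^Tp_{[\mathcal F]}\ge\tfrac14\pi\|p\|^2. \tag{4.11}$$

**(iii) Acceptance and termination.** For $0\le t\le1$, the error in the model's gradient is

$$E(t)\stackrel{\rm def}{=}\big(\nabla\psi(y+tp)-v-tHp\big)_{[\mathcal F]}=\int_0^t\big(\nabla^2\psi(y+t'p)-H\big)_{[\mathcal F,\mathcal F]}\,p_{[\mathcal F]}\,dt'.$$

By (4.8), (4.9) and AS8, uniformly in $t$,

$$E(t)=O\big((\eta^\varsigma+\eta)\|p\|\big). \tag{4.12}$$

It follows that

$$\psi(y+p)-\psi(y)-Q(p)=\int_0^1p_{[\mathcal F]}^TE(t)\,dt=o(\|p\|^2).$$

With (4.11), this gives $\rho\to1$, so the step is accepted.

By (4.8), formula (4.4) applies at $(y+p,\nabla\psi(y+p))$. The components in $\mathcal D$ vanish, and those in $\mathcal F$ equal $r+E(1)$. Since $\xi<1$, (4.9), (4.10) and (4.12) give

$$\|P(y+p,\nabla\psi(y+p))\|_g=O\big(\eta^{1+\min(\xi,\varsigma)}\big). \tag{4.13}$$

For large $k$, $\eta$ and $\omega$ are constant multiples of $\mu_{\min}^{k\beta_\eta}$ and $\mu_{\min}^{k\beta_\omega}$. By (1.5), the right-hand side of (4.13) is therefore $o(\omega)$. As $y+p\in U\cap\mathcal B$, this point satisfies (3.3) and is returned as $x^{(k)}$.

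Finally, whether or not a step was taken, $x^{(k)}_{[\mathcal D]}=x^*_{[\mathcal D]}$. Applying (4.7) at iteration $k+1$ gives $x^{(k+1,0)}=x^{(k)}$. ∎

## 5 The general case

Let $\mathcal B$ now be the box (1.3). Variables with $l_j=u_j$ are constants and may be removed. Define $\mathcal D=\{j\mid x_j^*\in\{l_j,u_j\}\}$, with complement $\mathcal F$, and keep the wording of AS1–AS9. Formula (2.4) becomes

$$P(x,v)_j=\operatorname{median}(x_j-u_j,\ v_j,\ x_j-l_j). \tag{5.1}$$

With $x=x^{(k-1)}$ and $v=\nabla_x\Psi^{(k-1)}$, the rule (3.9) becomes

$$\hat x_j^{(k-1)}=\begin{cases}l_j&\text{if } x_j-l_j\le\theta v_j,\\ u_j&\text{if } \theta v_j\le x_j-u_j,\\ x_j&\text{otherwise.}\end{cases} \tag{5.2}$$

The form of the bounds entered section 4 in two ways.

First, Theorem 4.1 used the fact that $x\to x^*$ and $P(x,v)\to0$ imply $v_{[\mathcal F]}\to0$. This follows from (5.1), because for $j\in\mathcal F$ the two outer arguments stay away from zero.

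Second, we used (4.3). The Kuhn-Tucker conditions and AS7 now give $g^*_{[\mathcal F]}=0$, with $g_j^*>0$ when $x_j^*=l_j$ and $g_j^*<0$ when $x_j^*=u_j$. So, near $(x^*,g^*)$,

$$\begin{aligned}|x_j-l_j|&<\theta v_j&&\text{if } x_j^*=l_j,\\ |x_j-u_j|&<-\theta v_j&&\text{if } x_j^*=u_j,\\ |v_j|&<\min(x_j-l_j,\ u_j-x_j)&&\text{if } j\in\mathcal F.\end{aligned}$$

These inequalities have the three consequences that we drew from (4.3). Formula (4.4) holds. The rule (5.2) sets the variables in $\mathcal D$ to their values at $x^*$ and leaves the others alone. If $y_{[\mathcal D]}=x^*_{[\mathcal D]}$, those variables remain fixed along the arc $P[y-tv]$, $t>0$.

Theorems 4.1–4.3 therefore hold for (1.1)–(1.3), with the same proofs.

## 6 Conclusions

Under AS1–AS7, the outer iteration keeps the primal-dual error within a constant multiple of its own tolerance $\eta^{(k)}$. If AS8 and AS9 also hold, the first trust-region step is eventually an accepted inexact quasi-Newton step, and it leaves a projected gradient of order $(\eta^{(k)})^{1+\min(\xi,\varsigma)}$. Comparing this with $\omega^{(k)}$ gives the theorem of Conn, Gould and Toint under condition (1.5), which does not involve the shift exponent $\alpha_\lambda$.

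## References

[Birgin *et al.*, 2012] E. G. Birgin, D. Fernández and J. M. Martínez. The boundedness of penalty parameters in an augmented Lagrangian method with constrained subproblems. *Optimization Methods and Software*, 27(6):1001–1024, 2012.

[Conn *et al.*, 1992a] A. R. Conn, N. I. M. Gould and Ph. L. Toint. On the number of inner iterations per outer iteration of a globally convergent algorithm for optimization with general nonlinear equality constraints and simple bounds. In D. F. Griffiths and G. A. Watson, editors, *Proceedings of the 14th Biennial Numerical Analysis Conference, Dundee 1991*. Longman, 1992.

[Conn *et al.*, 1992b] A. R. Conn, N. I. M. Gould and Ph. L. Toint. On the number of inner iterations per outer iteration of a globally convergent algorithm for optimization with general nonlinear inequality constraints and simple bounds. Report 92/14, FUNDP, Namur, 1992. Also Report RAL-92-068, Rutherford Appleton Laboratory.

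[Conn *et al.*, 1997] A. R. Conn, N. I. M. Gould and Ph. L. Toint. A globally convergent Lagrangian barrier algorithm for optimization with general inequality constraints and simple bounds. *Mathematics of Computation*, 66:261–288, 1997. First issued as Report RAL-92-067, 1992.

[Dembo *et al.*, 1982] R. S. Dembo, S. C. Eisenstat and T. Steihaug. Inexact Newton methods. *SIAM Journal on Numerical Analysis*, 19:400–408, 1982.

[Dennis and Moré, 1974] J. E. Dennis and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Mathematics of Computation*, 28:549–560, 1974.

[Fiacco and McCormick, 1968] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York, 1968.

[Hager and Gowda, 1999] W. W. Hager and M. S. Gowda. Stability in the presence of degeneracy and error estimation. *Mathematical Programming*, 85:181–192, 1999.

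[Kanzow and Steck, 2018] C. Kanzow and D. Steck. On error bounds and multiplier methods for variational problems in Banach spaces. arXiv:1807.04034, 2018.

[Polyak, 1992] R. Polyak. Modified barrier functions (theory and methods). *Mathematical Programming*, 54:177–222, 1992.
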